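\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Sum-of-Squares Proof of the Fast Certificate\\
for Power System Small-Signal Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gholami and Sun gave a local stability certificate for lossy swing equations. On a connected grid with positive inertia coefficients $m_i$ and damping coefficients $d_i$, an equilibrium point with positive coupling weights is asymptotically stable, up to a common shift of the angles, if the weights at each generator $i$ sum to at most $d_i^2/(2m_i)$. In this paper, we derive this theorem, including the case of equality, from one identity: along the linearized dynamics, the derivative of an explicit sum of squares is minus another sum of squares. No eigenvalue is estimated, and zero, real, and nonreal eigenvalues need no separate arguments. Beyond elementary linear algebra, only the principle of linearized stability is quoted. We also show that the bound cannot be multiplied by any constant greater than one.
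\end{abstract}

\section{Introduction}
An operating point of a power grid is useful only if the grid returns to it after a small disturbance. For rotor angles, this property is usually studied through the swing equations. When the network is lossless, the mechanical energy decreases along trajectories, and stability has a short explanation. Transfer conductances make the coupling between generators asymmetric, and that explanation is lost.

Gholami and Sun \cite{GS20} showed that a lossy grid can nevertheless be certified by one inequality per generator, provided the grid is connected and its coupling weights, inertias, and dampings are positive. Their theorem invites two questions:
\begin{enumerate}[(i)]
\item Does it have a proof as direct as the energy argument for lossless grids? \label{Q1}
\item Where does its constant come from, and can the constant be improved? \label{Q2}
\end{enumerate}

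The proof in \cite{GS20} is spectral, and its key estimate is credited there to Skar \cite{Skar80}. It converts the Jacobian into a quadratic matrix pencil and then treats three kinds of eigenvalues. The zero eigenvalue is handled by a theorem on Laplacians of directed graphs, the other real ones by Gershgorin discs, and the nonreal ones by expanding the squared modulus of a complex quadratic. The certificate is extended to multi-microgrids in \cite{GS21}. Gr\"oll \textit{et al.} \cite{GKSH22} give short proofs of two stability tests of Skar. We have seen only the abstract of \cite{GKSH22}, and so cannot offer a detailed comparison with it.

Another line of work uses Lyapunov functions, and we borrow two ideas from it. The first is to weight the nodes of a directed graph by a positive left null vector of its Laplacian, a standard device in consensus theory. The closest earlier result of this kind is due to Proskurnikov and Mazo \cite{PM17}, who synchronize heterogeneous agents with a shortage of passivity. For a linearized generator, their coupling condition becomes the certificate with a \emph{strict} inequality, and our Lyapunov function can be viewed as a weighted sum of storage functions in their sense. The second idea is to use as a coordinate the angle plus $2m_i/d_i$ times the frequency. This coordinate appears in the microgrid Lyapunov functions of Vorobev \textit{et al.} \cite{Vorobev17} and Nandanoori \textit{et al.} \cite{Nandanoori20}.

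The present paper answers questions (\ref{Q1}) and (\ref{Q2}) as follows.
\begin{itemize}
\item We rescale the linearized equations so that the certificate says that a certain matrix is stochastic. The two ideas above then combine into an exact identity, equation \eqref{eq: identity}, from which the full theorem follows in one paragraph.
\item We show that, for every $c>1$, relaxing the bound by the factor $c$ admits an unstable equilibrium point (EP) on a sufficiently long ring. This also determines how the synchronous speed must enter the certificate.
\end{itemize}

Section \ref{sec: background} fixes the model, and Section \ref{sec: linearization} rescales its linearization. Section \ref{sec: main} states the theorem, whose proof is in the Appendix. Section \ref{sec: example} presents the unstable ring, and Section \ref{sec: conclusions} concludes.

\section{Background} \label{sec: background}
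\subsection{Notations}
We write $\mathbf{1}$ for the all-ones vector and $\mathrm{j}$ for the imaginary unit. A square matrix is \emph{stochastic} if its entries are nonnegative and each row sums to one. Constant functions count as periodic.

\subsection{Autonomous Ordinary Differential Equations}
We use the principle of linearized stability \cite[Ch.~4]{Khalil02}. Let $f$ be continuously differentiable with $f(z^*)=0$. If every eigenvalue of $\nabla f(z^*)$ has negative real part, then $z^*$ is a locally exponentially stable, hence asymptotically stable, EP of $\dot z=f(z)$. If some eigenvalue has positive real part, then $z^*$ is unstable.

\subsection{Multi-Machine Swing Equations}
The angle $\delta_i$ and frequency deviation $\omega_i$ of generator $i\in\mathcal{N}=\{1,\dots,n\}$ obey
\begin{subequations} \label{eq: swing}
\begin{align}
& \dot\delta_i=\omega_i, \qquad m_i\dot\omega_i+d_i\omega_i=P_{m_i}-P_{e_i}(\delta),\\
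& P_{e_i}(\delta)=\sum_{j=1}^n V_iV_jY_{ij}\cos(\theta_{ij}-\delta_i+\delta_j).
\end{align}
\end{subequations}
Here $P_{m_i}$ is the mechanical power, $V_i>0$ is the voltage magnitude, and $Y_{ij}$ and $\theta_{ij}$ are the moduli and arguments of the entries of the reduced admittance matrix. In the notation of \cite{GS20}, the inertia and damping coefficients are $m_i=M_i/\omega_s$ and $d_i=D_i/\omega_s$, where $\omega_s$ is the synchronous speed. The \emph{arcs} are the pairs $(i,j)$ with $i\ne j$ and $Y_{ij}>0$. Each edge of the undirected graph of the grid gives two opposite arcs.

At an EP $[\delta^*,0]$, define for $i\neq j$ the angles and coupling weights
\begin{align*}
\varphi_{ij}:=\theta_{ij}-\delta_i^*+\delta_j^*, \qquad w_{ij}:=V_iV_jY_{ij}\sin\varphi_{ij}.
\end{align*}
Following \cite{GS20}, we say that the EP lies in $\Omega$ if $0<\varphi_{ij}<\pi$ on every arc. In that case, $w_{ij}>0$ on arcs and $w_{ij}=0$ elsewhere.

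Since $P_e$ depends only on angle differences, the $2n-1$ variables $\delta_1-\delta_n,\dots,\delta_{n-1}-\delta_n,\omega_1,\dots,\omega_n$ satisfy a closed system, which we call the \emph{referenced system}. As in \cite{GS20}, asymptotic stability of an EP is meant in this system, so that the points $[\delta^*+\alpha\mathbf{1},0]$, $\alpha\in\mathbb{R}$, count as one EP.

\section{Linearization and a Stochastic Matrix} \label{sec: linearization}
\subsection{Linearization}
Let $m_i,d_i>0$. With $x$ denoting the angle deviation, the linearization of \eqref{eq: swing} at an EP is
\begin{align} \label{eq: linear}
m_i\ddot x_i+d_i\dot x_i=\sum_{j\ne i}w_{ij}(x_j-x_i).
\end{align}
The solutions of the linearized referenced system are exactly the functions $(x_1-x_n,\dots,x_{n-1}-x_n,\dot x)$, where $x$ solves \eqref{eq: linear}. Define
\begin{align*}
\tau_i:=\frac{2m_i}{d_i},\quad s_{ij}:=\frac{2m_i}{d_i^2}w_{ij}\ \ (j\ne i),\quad s_{ii}:=1-\sum_{j\ne i}s_{ij}.
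\end{align*}
The rows of $S=[s_{ij}]$ sum to one, and multiplying \eqref{eq: linear} by $2m_i/d_i^2$ gives
\begin{align} \label{eq: normal form}
x_i+\tau_i\dot x_i+\tfrac12\tau_i^2\ddot x_i=(Sx)_i.
\end{align}

\subsection{Node Weights Induced by $S$}
The next fact is classical. We include its usual proof.

\begin{lemma} \label{lem: weights}
Suppose $S$ is stochastic and $s_{ij}>0$ on all arcs of a connected grid. Then there are $p_1,\dots,p_n>0$ with $\sum_i p_is_{ij}=p_j$ for all $j$.
\end{lemma}
\begin{proof}
Since $S\mathbf{1}=\mathbf{1}$, some real $q\ne0$ satisfies $q^\top S=q^\top$. Put $p_i:=|q_i|$, so that $p_j\le\sum_ip_is_{ij}$. The two sides have the same sum over $j$, so equality holds for each $j$. In particular, $p_j\ge p_is_{ij}$, and positivity spreads along the arcs from one node to all.
\end{proof}

\section{Sufficient Condition for the Stability of Swing Equations} \label{sec: main}
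We can now state the certificate.

\begin{theorem}[Gholami and Sun \cite{GS20}] \label{thm: main}
Consider \eqref{eq: swing} on a connected grid with $m_i,d_i>0$ for all $i$. Every EP in $\Omega$ that satisfies
\begin{align} \label{eq: C}
\sum_{j\ne i}V_iV_jY_{ij}\sin(\theta_{ij}-\delta_i^*+\delta_j^*)\le\frac{d_i^2}{2m_i},\quad\forall i\in\mathcal{N} \tag{\textbf{C}}
\end{align}
is asymptotically stable, and in fact locally exponentially stable, in the referenced system.
\end{theorem}

The Appendix contains the proof. Since $\omega$ decays exponentially, it follows by integration that, for initial states near the EP, the absolute angles also stay near $\delta^*$ and converge to some $\delta^*+\alpha\mathbf{1}$.

\begin{remark}
Condition \eqref{eq: C} says exactly that $s_{ii}\ge0$. It thus makes the right-hand side of \eqref{eq: normal form} a weighted average of the angle deviations, while the left-hand side is the second-order Taylor polynomial of $x_i(t+\tau_i)$. The factor $1/2$ in \eqref{eq: C} is the Taylor coefficient.
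\end{remark}

\begin{remark}
Identity \eqref{eq: identity} takes the place of the pencil lemma, the M-matrix proposition, and the three eigenvalue cases of \cite{GS20}. It also covers a point that a spectral proof must check separately. Passing to a reference bus removes the zero eigenvalue of the Jacobian of \eqref{eq: swing} only if its \emph{algebraic} multiplicity is one, whereas Step~1 of the proof in \cite{GS20} compares geometric multiplicities. A nontrivial Jordan block at zero would produce an unbounded solution of \eqref{eq: linear}, which \eqref{eq: identity} excludes. In contrast to the passivity approach \cite{PM17}, we need no passivity indices, no $L_2$ estimates, and no slack in \eqref{eq: C}.
\end{remark}

\begin{remark} \label{rem: units}
The bound is printed in \cite{GS20} as $D_i^2/(2M_i)$. The proof there uses $M_i$ and $D_i$ for the coefficients of $\dot\omega_i$ and $\omega_i$, that is, it absorbs $\omega_s$ into them. This gives \eqref{eq: C}, which is also the form stated in \cite[Theorem~1]{GS21}. If $\omega_s$ is not absorbed, the printed bound is $\omega_s d_i^2/(2m_i)$. That reading follows from Theorem \ref{thm: main} when $\omega_s\le1$, and it is false for every $\omega_s>1$ by Proposition \ref{prop: sharp} with $c=\omega_s$.
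\end{remark}

\section{An Unstable Example} \label{sec: example}
This section shows that the constant in \eqref{eq: C} is the best one valid for all grids. It plays no part in the proof of Theorem \ref{thm: main}. We build a lossy ring that imitates a directed cycle, a familiar source of instability in second-order consensus (see e.g. \cite{PC18}).

\begin{proposition} \label{prop: sharp}
For every $c>1$, there is a connected grid with a symmetric admittance matrix and $m_i,d_i>0$ that has an unstable EP in $\Omega$ with $\sum_{j\ne i}w_{ij}=c\,d_i^2/(2m_i)$ for all $i$.
\end{proposition}
\begin{proof}
Choose an even $n\ge4$ such that $\psi:=2\pi/n$ satisfies $c(1+\cos\psi)>2$. Place $n$ generators on a ring, indexed modulo $n$, with $m_i=1/2$ and $d_i=V_i=1$. For $0<\epsilon<\pi/4$, give each edge the modulus $Y:=c/(\cos\epsilon+\sin\epsilon)$, and set
\begin{align*}
\delta_i^*&=0, & \theta_{i,i+1}=\theta_{i+1,i}&=\tfrac{\pi}{4}+\epsilon && (i\text{ even}),\\
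\delta_i^*&=\tfrac{\pi}{4}, & \theta_{i,i+1}=\theta_{i+1,i}&=\tfrac{3\pi}{4}-\epsilon && (i\text{ odd}).
\end{align*}
Take any diagonal admittances, and put $P_{m_i}:=P_{e_i}(\delta^*)$. Then $\varphi_{i,i+1}=\pi/2\pm\epsilon$ and $\varphi_{i+1,i}\in\{\epsilon,\pi-\epsilon\}$, so the EP lies in $\Omega$. The weights $w_{i,i+1}=Y\cos\epsilon$ and $w_{i,i-1}=Y\sin\epsilon$ sum to $c$, as required.

In the limit $\epsilon=0$, equation \eqref{eq: linear} becomes $\frac12\ddot x_k+\dot x_k=c(x_{k+1}-x_k)$. It has the solution $x_k=e^{\lambda t+\mathrm{j}k\psi}$, where
\begin{align*}
\lambda:=\sqrt{\zeta}-1,\qquad \zeta:=1+2c(e^{\mathrm{j}\psi}-1),
\end{align*}
and the square root is the principal one. With $h:=1-\cos\psi$, we have $\Re\zeta=1-2ch$ and
\begin{align*}
|\zeta|^2-(1+2ch)^2=4ch\bigl(c(1+\cos\psi)-2\bigr)>0.
\end{align*}
Hence $(\Re\sqrt\zeta)^2=(|\zeta|+\Re\zeta)/2>1$, and $\Re\lambda>0$. As $\dot x\neq0$, the number $\lambda$ is an eigenvalue of the linearized referenced system. By continuity, an eigenvalue with positive real part persists for small $\epsilon>0$, and the EP is unstable.
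\end{proof}

\section{Conclusions and Outlook} \label{sec: conclusions}
For an EP in $\Omega$ of a connected grid with positive inertia and damping, condition \eqref{eq: C} turns the linearized coupling into an averaging operation, and stability follows by completing a square. The resulting Lyapunov function for the linearization is explicit. It would be interesting to use it to estimate regions of attraction of the nonlinear lossy model.

\appendices
\section{Proof of Theorem \ref{thm: main}}
Since the EP lies in $\Omega$ and \eqref{eq: C} holds, $S$ is stochastic and $s_{ij}>0$ on all arcs. Take $p$ from Lemma \ref{lem: weights}.

\textbf{Step 1: The identity.} Let $x$ be a real solution of \eqref{eq: normal form}, and put $y_i:=x_i+\tau_i\dot x_i$. Then
\begin{align*}
\tau_i\dot x_i=y_i-x_i,\qquad \tau_i\dot y_i=2(Sx)_i-x_i-y_i.
\end{align*}
Therefore $W:=\frac12\sum_ip_i\tau_i(x_i^2+y_i^2)$ satisfies
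\begin{align}
\dot W&=-\sum_ip_i\bigl(y_i^2-2y_i(Sx)_i+x_i^2\bigr) \notag\\
&=-\sum_{i,j}p_is_{ij}\,(y_i-x_j)^2. \label{eq: identity}
\end{align}
To check the last equality, expand the square and use $\sum_js_{ij}=1$ and $\sum_ip_is_{ij}=p_j$. Thus $W$ is nonincreasing, so $x$, $y$, and $\dot x$ are bounded for $t\ge0$.

\textbf{Step 2: Stability.} Suppose the linearized referenced system has an eigenvalue with nonnegative real part. Its solutions are bounded by Step~1, so this real part is zero, and the system has a nonzero real periodic solution. Let $x$ be a corresponding solution of \eqref{eq: normal form}. It is bounded and has a periodic derivative, so it is periodic. Then $W$ is periodic and nonincreasing, hence constant, and \eqref{eq: identity} gives
\begin{align} \label{eq: equality}
y_i(t)=x_j(t)\quad\text{for all $t$, whenever } s_{ij}>0.
\end{align}
It follows that $y=Sx$, which by \eqref{eq: normal form} means $\ddot x=0$. Being periodic, $x$ is constant, and so $y=x$. Now \eqref{eq: equality} and connectedness give $x_1=\dots=x_n$. The referenced solution is therefore zero, a contradiction. Hence all eigenvalues have negative real part, and the principle of linearized stability proves the theorem. \hfill$\blacksquare$

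\end{document}
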